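# Minimax estimation of the pair correlation function from misaligned replicated point patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu et al. (2020) showed that replicates allow the pair correlation function (PCF) to be estimated with no smoothness assumption on the intensity. Their estimators need all replicates to share one coordinate system. We determine the cost of dropping this requirement. Each of $m\ge2$ replicates is observed in a ball of volume $n$ in $\mathbb R^d$, after an unknown bounded shift ($d=1$) or an unknown rotation ($d\ge2$). The PCF is isotropic with $\beta\ge d/2$ bounded derivatives near a fixed positive lag, and the intensity is bounded. Under design, fourth-moment and exponential-moment conditions, the minimax absolute error at that lag is of order
$$\Big(\frac{\log n}{mn}\Big)^{\beta/(2\beta+1)}+\frac{\log n}{n},$$
uniformly in $m$. Thus the known rate survives misalignment up to a logarithm until $m\asymp(n/\log n)^{1+1/\beta}$, even though the motions need not be identifiable. The logarithm is unavoidable, and further replicates do not improve the worst-case rate over this class.

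**MSC2020 subject classifications:** Primary 62M30; secondary 62C20, 62G05.

**Keywords and phrases:** Local polynomial estimator, minimax lower bound, multi-reference alignment, replicated point patterns.

## 1. Introduction

An excess of close pairs in a point pattern can come from interaction between points or from variation in the intensity. The pair correlation function (PCF) measures the first effect, and its standard estimators remove the second by dividing by an estimated intensity (Baddeley et al., 2000). When a second pattern with a proportional intensity is available, one can divide instead by a count of pairs taken from different patterns (Guan et al., 2008).

Xu et al. (2020) developed this idea for $m$ independent replicates in a window of volume $n$. If the PCF has $\beta$ bounded derivatives, their Lemma 3.2 gives the rate $(mn)^{-\beta/(2\beta+1)}$ at a positive lag, however rough the intensity is.

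Pairs from different replicates are meaningful only if the replicates are registered. This may fail for event streams whose clocks are offset, or for circular specimens whose orientation was not recorded. With a rough intensity, small errors matter. Take two Poisson processes on the line with intensity $1+\cos(2\pi x/P)$, and shift one of them by $P/2$. At a lag that is a multiple of $P$, the average density of pairs is $3/2$ within a replicate and $1/2$ between replicates. The local constant estimator of Xu et al. then tends to $3$, whereas the PCF equals $1$. The period $P$ can be arbitrarily small.

Earlier work on misalignment has mostly aimed at the mean. Bigot et al. (2013) estimate an intensity from randomly shifted Poisson processes. Panaretos and Zemel (2016) separate amplitude from phase variation, and point out that a randomly warped Poisson process is a Cox process. In multi-reference alignment, a signal is recovered from shifted copies in white Gaussian noise (Perry et al., 2019; Dou et al., 2024). Romanov et al. (2021) found a transition in that problem when the signal energy is logarithmic in the number of shifts. In our problem the roles are exchanged: the signal is a nuisance, and the target is the correlation structure of the noise.

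For the PCF itself, the closest lower bound is due to Mastrilli (2025). It gives the rate $n^{-\beta/(2\beta+d)}$ for one stationary pattern with known intensity and a PCF that need not be isotropic. We know of no earlier upper or lower bound that accounts for misaligned replicates.

Our contribution is the minimax rate under misalignment, for every $m\ge2$ and $\beta\ge d/2$, under conditions A1–A4 below. More specifically, we prove three things.

First, a suitable registration step attains the rate in the abstract without recovering the true motions. Its criterion is built so that every nearly optimal registration, right or wrong, gives nearly the correct between-replicate pair counts.

Second, the logarithmic factor is necessary. This is so for arbitrarily small fixed bounds on the motions, and for processes with a finite dependence range.

Third, within the class A1–A4, two models can give exactly the same distribution of the data while their PCFs differ by order $\log n/n$.

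Several tools are borrowed. Registration by maximizing summed pairwise correlations appears in Bandeira et al. (2014). Mastrilli (2025) used Cox processes driven by a bounded function of a Gaussian field in a chi-square argument. Second-moment bounds for hidden group elements appear in Perry et al. (2016).

## 2. Methodology

Let $D\subset\mathbb R^d$ be the ball of volume $n$ centred at the origin. Let $X_1,\dots,X_m$, $m\ge2$, be independent and identically distributed point processes. We observe
$$Y_i=\gamma_i(X_i)\cap D,\qquad \gamma_i\in\mathcal G,\quad i=1,\dots,m,\tag{2.1}$$
where the $\gamma_i$ are unknown and nonrandom. Fix $s>0$. For $d=1$, $\mathcal G$ consists of the translations by at most $s$. For $d\ge2$, it consists of the rotations about the origin with operator norm $\|\gamma-I\|\le s$, so that $s=2$ allows every rotation.

Write $\lambda_i^{(k)}$ for the $k$th joint intensity of $Y_i$, extended by zero outside $D$, and put $\lambda_i=\lambda_i^{(1)}$. The target is the PCF value $g(r)$, where $r$ is interior to a fixed compact interval $J\subset(0,\infty)$. We fix a polynomial degree $p\ge0$, put $\beta=p+1$, and assume throughout that
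$$2\beta\ge d .$$
This is automatic on the line and in the plane.

We identify a point pattern with its counting measure, and a function with the measure of which it is the density. For an isometry $t$, the image of $\mu$ is written $t\mu$. For a radial kernel $k$, define
$$[\mu,\mu']_k=\frac1n\iint k(x-y)\,\mu(dx)\,\mu'(dy).$$
This form is symmetric, and $[t\mu,t\mu']_k=[\mu,\mu']_k$. We write $\operatorname{av}$ for the average over ordered pairs $i\ne j$, and $\mathcal F$ for the Fourier transform.

### 2.1. Local polynomial estimator for a given registration

Let $K\ge0$ be smooth and supported in $[-1,1]$, with $K(0)>0$. Put
$$h=\max\Big\{\Big(\frac{\log n}{mn}\Big)^{1/(2\beta+1)},\Big(\frac{\log n}{n}\Big)^{1/\beta}\Big\},\qquad
f_l(z)=\frac1hK\Big(\frac{\|z\|-r}h\Big)\Big(\frac{\|z\|-r}h\Big)^l .$$
For a tuple of isometries $\mathbf t=(t_1,\dots,t_m)$, the within-replicate and between-replicate statistics are
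$$\hat b_l=\frac1{mn}\sum_{i=1}^m\sum_{u,v\in Y_i}^{\ne}f_l(u-v),\qquad H_k(\mathbf t)=\operatorname{av}[t_iY_i,t_jY_j]_k .$$
Only the second depends on the registration. Set $\hat{\mathbf b}=(\hat b_0,\dots,\hat b_p)^T$ and $\hat{\mathbf Q}(\mathbf t)=(H_{f_{l+l'}}(\mathbf t))_{0\le l,l'\le p}$. The first coordinate of $\hat{\mathbf Q}(\mathbf t)^{-1}\hat{\mathbf b}$ is the local polynomial estimator of Xu et al. (2020), with the identity link in place of their logarithmic link.

### 2.2. Choice of the registration

Let $\chi\ge0$ be a nonzero smooth radial function supported in the ball of radius $(\min J)/3$. Put $w(z)=e^{-\|z\|}(\chi*\chi)(z)$ and
$$W(z)=C_0\sum_{\epsilon\in\mathcal E}\epsilon^{-(d+1)/2}w(z/\epsilon).$$
Here $\mathcal E=\{h\}$ if $d=1$, and $\mathcal E=\{h,2h,4h,\dots\}\cap(0,1]$ if $d\ge2$. Let $\mathcal K=\{W,f_0,\dots,f_{2p}\}$. By Lemma A.1, a large enough constant $C_0$ gives
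$$|\mathcal Fk|\le\mathcal FW\qquad\text{for all }k\in\mathcal K.\tag{2.2}$$

To see the purpose of (2.2), let $\delta=\lambda-t\lambda$ for an intensity $\lambda$ on $D$. Polarization gives $[\lambda,\lambda]_k-[\lambda,t\lambda]_k=\frac12[\delta,\delta]_k$. By Plancherel's theorem,
$$\big|[\lambda,\lambda]_k-[\lambda,t\lambda]_k\big|\le[\lambda,\lambda]_W-[\lambda,t\lambda]_W .$$
So the bias caused by a wrong registration is at most its loss in the criterion based on $W$.

Let $\mathcal I$ be the set of isometries $x\mapsto Ox+z$ with $\|z\|\le n$. Let $\mathcal T\subset\mathcal I$ be an $n^{-d-4}$-net for the uniform distance on $D$, of cardinality polynomial in $n$. With $\bar k=\sum_{k\in\mathcal K}|k|$, call $\mathbf t\in\mathcal T^m$ *admissible* if
$$\sup_y\sum_{i=1}^m\sum_{u\in Y_i}\bar k(y-t_iu)\le M:=C_1\big(m+h^{-(d+1)/2}\log n\big),\tag{2.3}$$
where $C_1\ge1$ is the constant of Lemma A.2. This constraint stops the search from stacking points of many replicates at one location.

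Let $\hat{\mathbf t}$ maximize $H_W$ over the admissible tuples. Our estimator $\hat g(r)$ is the first coordinate of $\hat{\mathbf Q}(\hat{\mathbf t})^{-1}\hat{\mathbf b}$, truncated to $[0,B]$, with $B$ as in the conditions below. We set $\hat g(r)=0$ if no tuple is admissible or the matrix is singular.

## 3. Asymptotic properties

Let $\xi_i=Y_i-\lambda_i$. We impose the following conditions on each $Y_i$, with a fixed $B\ge1$.

**[A1]** $\lambda_i^{(k)}\le B$ for $k=1,2,3$, and for all $x,y,z$,
$$\int\big|\lambda_i^{(4)}(x,y,v,v+z)-\lambda_i^{(2)}(x,y)\lambda_i^{(2)}(v,v+z)\big|\,dv\le B .$$

**[A2]** $\lambda_i^{(2)}(x,y)=\lambda_i(x)\lambda_i(y)g(\|x-y\|)$ whenever $\|x-y\|\in J$. The function $g$ and its first $\beta$ derivatives are bounded by $B$ on $J$.

**[A3]** For each $\rho\in J$, the average of $A_i(z)=n^{-1}\int\lambda_i(x)\lambda_i(x+z)\,dx$ over $\|z\|=\rho$ is at least $1/B$.

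**[A4]** $\mathbb E\exp\int\phi\,d\xi_i\le\exp(B\|\phi\|_2^2)$ whenever $\|\phi\|_\infty\le1/B$.

Conditions A1–A3 play the roles of C1–C3 and C5 in Xu et al. (2020), with isotropy and smoothness required only at lags in $J$. The intensity may be discontinuous and may vanish on large sets.

Condition A4 is additional, and controls the search over registrations. It holds for Poisson processes with bounded intensity. It also holds for independently thinned Neyman–Scott processes with Poisson cluster sizes. Indeed, for parent intensity $\rho$, mean cluster size $\mu$, symmetric dispersal density $f$ and retention probability $a(\cdot)$,
$$\log\mathbb E\exp\sum_u\phi(u)=\rho\int(e^{y}-1),\qquad y=\mu f*\{a(e^\phi-1)\}.$$
For $|\phi|\le1$, the function $y$ is bounded and $\|y\|_2\le2\mu\|\phi\|_2$. A second-order expansion then gives A4.

From now on, $c$, $C$ and $n_0$ are positive constants that depend only on $d,p,r,J,B,s$ and the fixed auxiliary functions. They never depend on $m$ or $n$. Put
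$$\psi_{m,n}=\Big(\frac{\log n}{mn}\Big)^{\beta/(2\beta+1)}+\frac{\log n}n,\qquad m_n=\Big(\frac n{\log n}\Big)^{1+1/\beta}.$$
Then $h^\beta\le\psi_{m,n}\le2h^\beta$. The first term of $\psi_{m,n}$ is the larger one exactly when $m\le m_n$.

### 3.1. The upper bound

The upper bound does not need the intensities to be exact copies of one another. Define their distance from a common template by
$$\Delta^*=\inf_{\mathbf t\in\mathcal I^m}\operatorname{av}\frac1n\|t_i\lambda_i-t_j\lambda_j\|_2^2 .$$

**Theorem 3.1.** *Let $2\beta\ge d$. Let $Y_1,\dots,Y_m$ be independent point processes on $D$ that satisfy A1–A4 with the same $g$. For all $m\ge2$ and $n\ge n_0$,*
$$\mathbb E|\hat g(r)-g(r)|\le C(\psi_{m,n}+\Delta^*).$$

Appendix A contains the proof. In model (2.1), take $t_i=\gamma_i^{-1}$. This shows that $\Delta^*=0$ for $d\ge2$. For $d=1$ only the ends of the window contribute, so $\Delta^*\le C/n$.

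### 3.2. Lower bounds

Let $\mathcal M$ be the set of all models (2.1) that satisfy A1–A4. Call a member an *aligned Cox model* if the $X_i$ are Cox processes and every $\gamma_i$ is the identity. Call it a *misaligned Poisson model* if the $X_i$ are Poisson processes, in which case $g\equiv1$.

**Theorem 3.2.** *Let $2\beta\ge d$ and $B\ge B_0(d,p,r,J,s)$. For $n\ge n_0$, each of the following holds for some aligned Cox model, with data distribution $P_0$ and PCF $g_0$, and some mixture $P_1$ of misaligned Poisson models.*

*(a) If $2\le m\le m_n$, then*
$$g_0(r)\ge1+c\Big(\frac{\log n}{mn}\Big)^{\beta/(2\beta+1)},$$
*and $\|P_0-P_1\|_{TV}\to0$ as $n\to\infty$, uniformly in $m$. The Cox process is stationary and isotropic, with dependence range at most $\max J$.*

*(b) For every $m\ge2$, we have $g_0(r)\ge1+c\log n/n$ and $P_0=P_1$.*

Appendix B contains the proof. In (a), the two hypotheses use almost the same weak random field. Under $P_0$, each replicate receives an independent copy, which counts as clustering. Under $P_1$, all replicates share one copy, which counts as intensity, and the unknown motions conceal that it is shared.

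**Theorem 3.3.** *Let $2\beta\ge d$ and $B\ge B_0$. For all $m\ge2$ and $n\ge n_0$,*
$$c\,\psi_{m,n}\le\inf_{\tilde g}\sup_{\mathcal M}\mathbb E|\tilde g-g(r)|\le C\,\psi_{m,n},$$
*where the infimum is over all estimators based on $Y_1,\dots,Y_m$.*

*Proof.* Theorem 3.1 gives the upper bound. Every estimator satisfies
$$\mathbb E_{P_0}|\tilde g-g_0(r)|+\mathbb E_{P_1}|\tilde g-1|\ge(g_0(r)-1)(1-\|P_0-P_1\|_{TV}).$$
Apply Theorem 3.2(a) if $m\le m_n$, and Theorem 3.2(b) otherwise. ∎

### 3.3. What is due to misalignment?

If all $\gamma_i$ are known to be the identity, the rate $(mn)^{-\beta/(2\beta+1)}$ is attainable under A1–A4 for every $m\ge2$; see Remark A.1. Both the logarithmic factor and the term $\log n/n$ therefore come from the unknown motions. The rate is the same for every fixed $s>0$.

The two lower bounds differ in scope. Part (a) shows that, for $m\le m_n$, Theorem 3.3 remains true for processes with a finite dependence range and a globally isotropic PCF. This covers every fixed $m$. Part (b) uses weak long-range dependence, which A1–A4 permit. Its Cox process is stationary when $d=1$. When $d\ge2$, its PCF is isotropic at lags in $J$ but not at all lags.

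## 4. Discussion

Under A1–A4 and $2\beta\ge d$, the approach of Xu et al. (2020) extends to misaligned replicates, and Theorem 3.3 gives the limit of any such extension. Theorem 3.1 also shows that departures from a common intensity enter the error only through their squared $L^2$ size.

The results concern statistical rates. The estimator uses the bound $B$ and searches $n^{O(m)}$ registrations, which is polynomial only for fixed $m$. We do not know whether a polynomial-time method attains the rate when $m$ grows. We also leave open the case $2\beta<d$, the rate for finite-range processes when $m>m_n$, and the construction of confidence bands.

## Appendix A: Proof of Theorem 3.1

We take $n$ large throughout. Note that $1/n\le h\le(\log n/n)^{1/(2\beta+1)}$. Expanding A4 at zero gives, for bounded $\phi$,
$$\operatorname{Var}\int\phi\,d\xi_i\le2B\|\phi\|_2^2.\tag{A.1}$$

**Lemma A.1.** *For a large enough constant $C_0$, (2.2) holds. Every $k\in\mathcal K$ satisfies*
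$$\|k\|_1\le C,\quad\|k\|_2^2\le C/h,\quad\|k\|_\infty\le Ch^{-(d+1)/2},\quad\operatorname{Lip}(k)\le Ch^{-(d+3)/2}.$$

*Proof.* The norm bounds are immediate for $f_l$. The summand of $W$ at scale $\epsilon$ has $L^1$ norm $C\epsilon^{(d-1)/2}$, $L^2$ norm $C\epsilon^{-1/2}$, supremum $C\epsilon^{-(d+1)/2}$ and Lipschitz constant $C\epsilon^{-(d+3)/2}$. Summing over $\mathcal E$ gives the bounds for $W$.

The Fourier transform of the uniform measure on a sphere with radius in $J$ is $O((1+\|\omega\|)^{-(d-1)/2})$ (Stein, 1993, Ch. VIII). The same bound follows for any radial function that is $O(1/h)$ and supported in $\{|\,\|z\|-r|\le h\}$. Applying it to $(1-h^2\nabla^2)^jf_l$ with a large fixed $j$ gives
$$|\mathcal Ff_l(\omega)|\le C(1+\|\omega\|)^{-(d-1)/2}(1+h\|\omega\|)^{-(d+3)/2}.\tag{A.2}$$

The function $\mathcal Fw$ is a positive multiple of the convolution of $(1+\|\omega\|^2)^{-(d+1)/2}$ with $(\mathcal F\chi)^2\ge0$. Hence $\mathcal Fw(\omega)\ge c(1+\|\omega\|)^{-d-1}$, and for each $\epsilon\in\mathcal E$,
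$$\mathcal FW(\omega)\ge cC_0\,\epsilon^{(d-1)/2}(1+\epsilon\|\omega\|)^{-d-1}.$$
If $d=1$ or $\|\omega\|>1/h$, take $\epsilon=h$. Otherwise take $\epsilon\asymp(1+\|\omega\|)^{-1}$. In both cases the right side dominates (A.2) when $C_0$ is large. ∎

**Lemma A.2.** *For a large enough constant $C_1$, each fixed $\mathbf t\in\mathcal T^m$ is admissible with probability at least $1-C/n$.*

*Proof.* For fixed $y$, the sum in (2.3) has mean at most $Bm\|\bar k\|_1$. Apply A4 to $\phi=\bar k(y-t_i\,\cdot)/(B\|\bar k\|_\infty)$ and use independence. With probability at least $1-e^{-x}$, the sum exceeds its mean by at most $m\|\bar k\|_1+B\|\bar k\|_\infty x$.

With probability at least $1-B/n$ there are at most $mn^2$ points in total. The sum is then $mn^C$-Lipschitz in $y$, and it vanishes for $\|y\|>3n$. Its supremum is therefore within $m$ of its maximum over a fixed grid of $n^{C}$ points. Take $x=C\log n$ and use a union bound. ∎

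For $\mathbf t\in\mathcal I^m$, define
$$\delta_{ij}=t_i\lambda_i-t_j\lambda_j,\quad\Delta_{ij}=[\delta_{ij},\delta_{ij}]_W,\quad\Delta(\mathbf t)=\operatorname{av}\Delta_{ij},\quad a_k=\frac1m\sum_i[\lambda_i,\lambda_i]_k .$$
Plancherel's theorem and Lemma A.1 give, for $k\in\mathcal K$,
$$|[\delta_{ij},\delta_{ij}]_k|\le\Delta_{ij}\le\frac Cn\|\delta_{ij}\|_2^2,\qquad\|k*\delta_{ij}\|_2^2\le Cn\Delta_{ij}.\tag{A.3}$$

**Lemma A.3.** *There is a random variable $R\ge0$ with $\mathbb ER\le Ch^\beta$ such that, with probability at least $1-C/n$, all $k\in\mathcal K$ and all admissible $\mathbf t$ satisfy*
$$\Big|H_k(\mathbf t)-a_k+\tfrac12\operatorname{av}[\delta_{ij},\delta_{ij}]_k\Big|\le\tfrac14\Delta(\mathbf t)+R .$$

*Proof.* Substituting $Y_i=\lambda_i+\xi_i$ and using invariance under isometries gives the identity
$$H_k(\mathbf t)-a_k+\tfrac12\operatorname{av}[\delta_{ij},\delta_{ij}]_k=Z_k-2\operatorname{av}[t_i\xi_i,\delta_{ij}]_k+U_k(\mathbf t),\tag{A.4}$$
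where
$$Z_k=\frac2m\sum_i[\xi_i,\lambda_i]_k,\qquad U_k(\mathbf t)=\operatorname{av}[t_i\xi_i,t_j\xi_j]_k .$$
The term $Z_k$ does not depend on $\mathbf t$. By (A.1), $\mathbb E|Z_k|\le C(mn)^{-1/2}\le Ch^\beta$.

*The linear term.* We have $n[t_i\xi_i,\delta_{ij}]_k=\int k*\delta_{ij}\,d(t_i\xi_i)$ and $\|k*\delta_{ij}\|_\infty\le C$. By A4 and (A.3), a small enough constant $c_1>0$ gives
$$\mathbb E\exp\{\pm c_1n[t_i\xi_i,\delta_{ij}]_k\}\le\exp(Cc_1^2n\Delta_{ij})\le\exp(c_1n\Delta_{ij}/8).$$
Put
$$R_{ij}=\max_{k\in\mathcal K,\ t_i,t_j\in\mathcal T}\big(|[t_i\xi_i,\delta_{ij}]_k|-\Delta_{ij}/8\big)_+ .$$
Then $\mathbb Ee^{c_1nR_{ij}}\le1+2|\mathcal K||\mathcal T|^2$, so $\mathbb ER_{ij}\le C\log n/n\le Ch^\beta$. The linear term in (A.4) has absolute value at most $\Delta(\mathbf t)/4+2\operatorname{av}R_{ij}$.

*The quadratic term.* Fix $k$ and $\mathbf t$. Define the functions $S_j=\sum_{i\le j}k*(t_i\xi_i)$, with $S_0=0$, and let $S_*=\max_j\|S_j\|_2$. Then
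$$U_k(\mathbf t)=\frac2{m(m-1)n}\sum_{i=1}^m\int S_{i-1}\,d(t_i\xi_i),\tag{A.5}$$
$$\|S_j\|_2^2\le V_k+2\sum_{i\le j}\int k*S_{i-1}\,d(t_i\xi_i),\qquad V_k=\sum_{i=1}^m\|k*\xi_i\|_2^2.\tag{A.6}$$
The variable $V_k$ does not depend on $\mathbf t$. Apply (A.1) to $k(y-\cdot)1_D$ and integrate over $y$. This gives $\mathbb EV_k\le2Bmn\|k\|_2^2\le Cmn/h$. If $\mathbf t$ is admissible, then $\|S_j\|_\infty$ and $\|k*S_j\|_\infty$ are at most $CM$ for all $j$.

Let $L=m\log|\mathcal T|+\log n\le Cm\log n$. Suppose that each $\phi_i$ depends only on $Y_1,\dots,Y_{i-1}$ and satisfies $\|\phi_i\|_\infty\le1/B$. By A4 and the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-L}$,
$$\sum_{i\le j}\int\phi_i\,d(t_i\xi_i)\le B\sum_{i\le j}\|\phi_i\|_2^2+L\qquad\text{for all }j.\tag{A.7}$$
We use (A.7) for the three sequences
$$\phi_i=\frac{c_2}M\,k*S_{i-1},\qquad\phi_i=\pm\tau S_{i-1},\qquad\text{where }\ \tau=\min\Big\{\frac{c_2}M,\Big(\frac{Lh}{m^2n}\Big)^{1/2}\Big\}.$$
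In each case $\phi_i$ is replaced by zero if its supremum norm exceeds $1/B$. For a small constant $c_2$, no replacement occurs when $\mathbf t$ is admissible. A union bound makes all these inequalities hold, for every $k$ and $\mathbf t$, with probability at least $1-C/n$.

On that event, let $\mathbf t$ be admissible. The first sequence and (A.6) give
$$S_*^2\le V_k+2Bc_2\|k\|_1^2\frac mM S_*^2+\frac{2ML}{c_2}.$$
Since $M\ge m$ and $c_2$ is small, $S_*^2\le2V_k+CML$. The other two sequences now give
$$\Big|\sum_i\int S_{i-1}\,d(t_i\xi_i)\Big|\le B\tau mS_*^2+\frac L\tau\le C\Big(\tau mV_k+ML+m\sqrt{Ln/h}\Big).$$
By (A.5), $|U_k(\mathbf t)|$ is bounded by a variable that does not depend on $\mathbf t$ and has expectation at most
$$C\Big\{\Big(\frac{\log n}{mnh}\Big)^{1/2}+\frac{\log n}n+\frac{h^{-(d+1)/2}\log^2n}{mn}\Big\}.$$
The first two terms in braces are at most $h^\beta$. The third is at most $h^\beta\cdot h^{\beta-(d-1)/2}\log n$. Since $2\beta\ge d$, this is at most $h^\beta\cdot h^{1/2}\log n\le h^\beta$. Summing the three bounds over $k\in\mathcal K$ defines $R$. ∎

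*Proof of Theorem 3.1.* We have $\Delta(\mathbf t)=2a_W-2\operatorname{av}[t_i\lambda_i,t_j\lambda_j]_W$. Rounding $\mathbf t$ to the net changes this by at most $Cn\operatorname{Lip}(W)n^{-d-4}\le C/n$. By (A.3), some nonrandom $\mathbf t^*\in\mathcal T^m$ therefore has $\Delta(\mathbf t^*)\le C(\Delta^*+1/n)$.

Work on the event that $\mathbf t^*$ is admissible and the inequalities of Lemma A.3 hold. Its complement contributes at most $C/n$ to the risk. From $H_W(\hat{\mathbf t})\ge H_W(\mathbf t^*)$ we get
$$-\tfrac14\Delta(\hat{\mathbf t})+R\ge-\tfrac34\Delta(\mathbf t^*)-R,$$
so $\Delta(\hat{\mathbf t})\le3\Delta(\mathbf t^*)+8R$. Let $\mathbf Q=(a_{f_{l+l'}})_{0\le l,l'\le p}$ and $\hat{\mathbf Q}=\hat{\mathbf Q}(\hat{\mathbf t})$. Lemma A.3 and (A.3) yield
$$\|\hat{\mathbf Q}-\mathbf Q\|\le C(\Delta^*+1/n+R).\tag{A.8}$$

With $\bar A=m^{-1}\sum_iA_i$, we have
$$a_{f_l}=\int f_l\bar A,\qquad\mathbb E\hat b_l=\int f_l(z)g(\|z\|)\bar A(z)\,dz .$$
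Polar coordinates and A3 show that the smallest eigenvalue of $\mathbf Q$ is at least a constant $c_3>0$. Let $\boldsymbol\theta=(h^lg^{(l)}(r)/l!)_{l=0}^p$. Taylor's theorem gives $\|\mathbb E\hat{\mathbf b}-\mathbf Q\boldsymbol\theta\|\le Ch^\beta$.

Split the variance of the within-replicate sum according to whether two pairs share two, one or no points. Condition A1 then gives
$$\operatorname{Var}\hat b_l\le\frac C{mn}\big(\|f_l\|_2^2+\|f_l\|_1^2\big)\le\frac C{mnh}\le Ch^{2\beta}.$$

If $\|\hat{\mathbf Q}-\mathbf Q\|\le c_3/2$, then
$$|\hat g(r)-g(r)|\le\|\hat{\mathbf Q}^{-1}(\hat{\mathbf b}-\hat{\mathbf Q}\boldsymbol\theta)\|\le C\big(\|\hat{\mathbf b}-\mathbf Q\boldsymbol\theta\|+\|\hat{\mathbf Q}-\mathbf Q\|\big).$$
Otherwise the final bound holds because $|\hat g(r)-g(r)|\le B$. Take expectations and use (A.8). ∎

**Remark A.1.** Suppose that all $\gamma_i$ are the identity, and take every $t_i$ to be the identity. Then $\delta_{ij}=0$. The terms of $U_k$ for distinct unordered pairs are uncorrelated, so (A.1) gives $\mathbb EU_k^2\le C/(m^2nh)$. The last part of the proof then bounds the risk by $C\{h^\beta+(mnh)^{-1/2}\}$ for every small bandwidth $h$. Optimizing gives $(mn)^{-\beta/(2\beta+1)}$.

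## Appendix B: Proof of Theorem 3.2

We may assume $s\le1$. In this appendix, $\gamma_u$ denotes translation by $u$ if $d=1$, and rotation by the angle $u$ in the first two coordinates if $d\ge2$. Thus $\gamma_u\in\mathcal G$ for $|u|\le s$. The constant $\kappa\in(0,1)$ will be chosen small, and the constants $C$ do not depend on it.

### B.1. Preliminaries

**Lemma B.1.** *Let $\zeta,\zeta_1,\dots,\zeta_m$ be i.i.d. centred vectors in a real separable Hilbert space. Suppose that $\|\zeta\|\le b$ and that $\mathbb E\langle y,\zeta\rangle^2\le b^2\|y\|^2/N$ for all $y$, where $N>1$.*

*(i) For all $y$, $\mathbb Ee^{\langle y,\zeta\rangle}\le\exp(2b^2\|y\|^2/\log N)$.*

*(ii) If $64mb^2\le\log N$, then $\mathbb E\exp\|\sum_i\zeta_i\|^2\le e^{2mb^2}$.*

*Proof.* (i) Put $x=b\|y\|$. If $x\ge\frac12\log N$, the expectation is at most $e^x\le e^{2x^2/\log N}$. Otherwise, the inequality $e^z\le1+z+z^2e^{|z|}/2$ bounds it by $1+x^2/(2\sqrt N)$. This suffices because $\log N\le4\sqrt N$.

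(ii) We use decoupling (de la Peña and Giné, 1999). Let $\Phi<\infty$ be the expectation in question. Let $I$ be a uniform random subset of $\{1,\dots,m\}$, and put $T_I=\sum_{i\in I}\zeta_i$. Then
$$\Big\|\sum_i\zeta_i\Big\|^2\le mb^2+4\,\mathbb E_I\langle T_I,T_{I^c}\rangle .$$
Jensen's inequality, followed by (i) conditionally on $I$ and $T_I$, gives
$$\Phi\le e^{mb^2}\,\mathbb E\exp\Big(\frac{32mb^2}{\log N}\|T_I\|^2\Big)\le e^{mb^2}\big(\mathbb Ee^{\|T_I\|^2}\big)^{1/2}\le e^{mb^2}\Phi^{1/2}.$$
The last step is Jensen's inequality again, since $T_{I^c}$ is conditionally centred. ∎

All processes below are Poisson or Cox, with driving intensity $\Lambda\le3/2$. Moreover, $\Lambda\ge1/2$ on a nonrandom subset of $D$ of volume $n-o(n)$. Thus A3 and the first part of A1 hold for large $B$ and $n$. For $|\phi|\le1$,
$$\mathbb E\exp\int\phi\,d\xi_i\le e^{\frac32\|\phi\|_2^2}\;\mathbb E\exp\int_D\phi\,(\Lambda-\mathbb E\Lambda).\tag{B.1}$$
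The integrand in A1 equals
$$\big|\operatorname{Cov}\{\Lambda(x)\Lambda(y),\Lambda(v)\Lambda(v+z)\}\big|,\tag{B.2}$$
with $\Lambda$ set to zero outside $D$. In particular, all the Poisson models below belong to $\mathcal M$.

### B.2. Proof of part (a)

Since $m\le m_n$, we have
$$mnh^{2\beta+1}=\log n,\qquad mh^{\beta+1}\le1,\qquad m\le n^2 .$$

**Step 1: the Cox model.** By (2.2), $\varrho=\kappa h^{\beta+1}(W+f_0)$ is a radial covariance function. It is supported in the ball of radius $\max J$. At lag $\rho\in J$ it equals $\kappa h^\beta K((\rho-r)/h)$. By Lemma A.1,
$$\varrho(0)\le Ch^{1/2},\qquad\|\varrho\|_1\le C\kappa h^{\beta+1},\qquad\|\varrho\|_2^2\le C\kappa^2h^{2\beta+1}.\tag{B.3}$$

Let $G,G_1,\dots,G_m$ be independent continuous centred Gaussian fields with covariance $\varrho$. Let $F$ be smooth, odd and nondecreasing, with bounded derivatives, $|F|\le1/2$, and $F(x)=x$ for $|x|\le1/4$. Under $P_0$, let $X_i$ be the Cox process driven by $1+F(G_i)$.

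This process has intensity $1$ and PCF $1+\Psi(\varrho)$. Here $\Psi(a)=\mathbb EF(N_1)F(N_2)$ for a centred Gaussian pair with variances $\varrho(0)$ and covariance $a$. We have $\Psi(0)=0$, and Price's (1958) identity states that
$$\Psi^{(j)}(a)=\mathbb EF^{(j)}(N_1)F^{(j)}(N_2).$$
These derivatives are bounded, which gives A2. Since $\varrho(0)\to0$, we also have $\Psi'\ge1/2$. Hence $g_0(r)\ge1+\kappa K(0)h^\beta/2$.

By finite range, (B.2) vanishes outside a set of $v$ of bounded volume, which gives A1. For A4, tile $\mathbb R^d$ by cubes of side $2\max J$ and divide them into $2^d$ classes by parity. Within a class, the field is independent across cubes. Hölder's inequality and Hoeffding's lemma bound the last factor of (B.1) by $e^{C\|\phi\|_2^2}$.

**Step 2: the spectrum of the field.** For $d\ge2$, let $\Omega=D$. For $d=1$, let $\Omega$ be a circle of length $2n$ containing $D$, and periodize $\varrho$. This leaves the law of the fields on $D$ unchanged. It suffices to bound the total variation distance when all of $\Omega$ is observed.

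The covariance operator on $L^2(\Omega)$ commutes with the group $(\gamma_u)$. Take a joint orthonormal eigenbasis of the complexified space, with eigenvalues $\nu_l\ge0$ and $e^{\mathrm i\omega_lu}$ respectively. Put
$$q=n^{1/(2\beta+2)},\qquad\sigma^2=C_2\kappa^2\frac{\log n}m .$$
By (B.3), we can fix $C_2$ large and then $\kappa$ small so that
$$\sum_l\nu_l^2\le\sigma^2,\qquad\max_l\nu_l\le\min\Big\{\frac1{4m},\frac1q\Big\},\qquad m\sigma^2\le2^{-12}\log q.\tag{B.4}$$

We claim that no unit interval of frequencies carries much of the spectrum:
$$\sup_{a\in\mathbb R}\ \sum_{l:\,|\omega_l-a|\le1}\nu_l^2\le\sigma^2/q.\tag{B.5}$$
Indeed, computing a trace gives
$$\Gamma(u):=\sum_l\nu_l^2e^{\mathrm i\omega_lu}=\int_\Omega\int_\Omega\varrho(x-y)\varrho(\gamma_{-u}x-y)\,dy\,dx .$$
The Fourier transform of $(1-|u|)_+$ is nonnegative, and it is at least $1/2$ on $[-1,1]$. So the left side of (B.5) is at most $2\int_{-1}^1|\Gamma|$.

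If $d=1$, this integral is at most $2n\|\varrho\|_1^2\le Ch\sigma^2$. If $d\ge2$, the inner integral in $\Gamma$ is at most $\|\varrho\|_2^2$, and it vanishes unless $|u|\le C/\|(x_1,x_2)\|$. Therefore
$$\int_{-1}^1|\Gamma|\le C\|\varrho\|_2^2\int_D\frac{dx}{\|(x_1,x_2)\|}\le Cn^{-1/d}\sigma^2 .$$
Both $h$ and $n^{-1/d}$ are $o(1/q)$, which proves (B.5).

**Step 3: the Poisson mixture.** A superscript $\sharp$ restricts a sum or product to the indices with $|\omega_l|>\sqrt q$. Let $G^\sharp$ be the projection of $G$ onto these frequencies. It is real and continuous, and it is independent of $G-G^\sharp$.

Let $u_1,\dots,u_m$ be i.i.d., independent of $G$, with a fixed smooth density supported in $[-s,s]$. Given $G^\sharp$ and the $u_i$, let the $X_i$ be independent Poisson processes with the common intensity $1+F(G^\sharp)$. Move $X_i$ by $\gamma_{u_i}$. Averaging over $G^\sharp$ and the $u_i$ defines $P_1$.

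For continuous $\eta$ on $\Omega$, put
$$\ell_\eta(Y)=e^{-\int\eta}\prod_{x\in Y}(1+\eta(x)).$$
If $\eta\ge-1$, this is the density of the Poisson law with intensity $1+\eta$ relative to the unit Poisson law $\Pi$. For all $\eta$ and $\eta'$,
$$\mathbb E_\Pi\,\ell_\eta\ell_{\eta'}=e^{\langle\eta,\eta'\rangle}.$$
We first ignore $F$ and compare the possibly signed functions
$$L_0=\mathbb E_{G_1,\dots,G_m}\prod_i\ell_{G_i}(Y_i),\qquad L_1=\mathbb E_{G,u}\prod_i\ell_{\gamma_{u_i}G^\sharp}(Y_i).$$
These are Bochner integrals in $L^2(\Pi^{\otimes m})$, because $\mathbb Ee^{m\|G\|_2^2/2}<\infty$ by (B.4).

Let the $u_i'$ be independent copies of the $u_i$, and put $\Sigma_l=\sum_je^{\mathrm i\omega_l(u_j-u_j')}$. Gaussian integration gives
$$\|L_0\|^2=\prod_l(1-\nu_l^2)^{-m/2},\qquad\langle L_0,L_1\rangle=\prod\nolimits^\sharp(1-m\nu_l^2)^{-1/2},$$
$$\|L_1\|^2=\mathbb E\prod\nolimits^\sharp(1-\nu_l^2|\Sigma_l|^2)^{-1/2}.$$
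Define
$$\Theta=\frac m2\sum\nolimits^\sharp\nu_l^2,\qquad V=\frac12\sum\nolimits^\sharp\nu_l^2(|\Sigma_l|^2-m)+\frac12\sum\nolimits^\sharp\nu_l^4|\Sigma_l|^4 .$$
By (B.5), the omitted frequencies contribute at most $C\sigma^2/\sqrt q$ to $\sum_l\nu_l^2$. Using (B.4) and the inequalities $x\le-\log(1-x)\le x+x^2$ on $[0,1/2]$, we obtain
$$\|L_1-L_0\|^2\le e^\Theta(\mathbb Ee^V-1)+Ce^\Theta\frac{\log q}{\sqrt q}.\tag{B.6}$$
The last term tends to zero, since $e^\Theta\le q^{1/16}$.

**Step 4: the motions hide the shared field.** Consider the i.i.d. vectors
$$v_j=\big(\nu_le^{\mathrm i\omega_l(u_j-u_j')}\big)_{l:\,|\omega_l|>\sqrt q}$$
in complex $\ell^2$, viewed as a real Hilbert space. They satisfy $\|v_j\|\le\sigma$. The characteristic function $\varphi$ of $u_j-u_j'$ decays faster than any power, and $m\le n^2$. Hence $|\varphi(\omega)|\le1/(mq)$ for $|\omega|>\sqrt q$, and so $\|\mathbb Ev_j\|\le\sigma/(mq)$.

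By the arithmetic–geometric mean inequality and (B.5),
$$\mathbb E\langle y,v_j\rangle^2\le\sum_{l,l'}|y_l||y_{l'}|\nu_l\nu_{l'}|\varphi(\omega_l-\omega_{l'})|\le\sum_l|y_l|^2\sum_{l'}\nu_{l'}^2|\varphi(\omega_l-\omega_{l'})|\le\frac{C\sigma^2}q\|y\|^2.\tag{B.7}$$
Let $\bar v_j=v_j-\mathbb Ev_j$. By (B.4) and (B.7), Lemma B.1(ii) applies to $\sqrt8\,\bar v_j$ with $b^2=32\sigma^2$ and $N=\sqrt q$. It gives
$$\mathbb E\exp\Big(4\Big\|\sum_jv_j\Big\|^2\Big)\le\exp\Big(\frac{8\sigma^2}{q^2}+64m\sigma^2\Big)\le q^{1/8}.\tag{B.8}$$

Next we bound $\mathbb E|V|$. The first sum in $V$ equals $\sum_{i\ne j}\langle v_i,v_j\rangle$. Centring the vectors changes it by at most $Cm\sigma^2/q$. By (B.7), the centred sum has second moment
$$2m(m-1)\,\mathbb E\langle\bar v_1,\bar v_2\rangle^2\le Cm^2\sigma^4/q .$$
In the second sum of $V$, we have $|\mathbb E\Sigma_l|\le1$, so $\mathbb E|\Sigma_l|^4\le Cm^2$. By (B.4), that sum has mean at most $Cm^2\sigma^2\max_l\nu_l^2\le Cm\sigma^2/q$. Altogether,
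$$\mathbb E|V|\le C\log q/\sqrt q .$$

We have $\Theta+V\le\|\sum_jv_j\|^2$ and $e^V-1\le e^V\min(|V|,1)$. The Cauchy–Schwarz inequality and (B.8) give
$$e^\Theta(\mathbb Ee^V-1)\le q^{1/16}(\mathbb E|V|)^{1/2}\le Cq^{-3/16}\sqrt{\log q}.$$
By (B.6), $\|L_1-L_0\|\to0$.

**Step 5: restoring $F$.** Let $\mathcal B$ be the event that one of $G^\sharp,G_1,\dots,G_m$ exceeds $1/4$ in absolute value somewhere on $\Omega$. Each field has variance at most $Ch^{1/2}$ and increment variance at most $n^C\|x-y\|$. For $G^\sharp$, this follows from its independence of $G-G^\sharp$.

Dudley's entropy bound shows that the expected suprema tend to zero. The Borell–TIS inequality (Adler and Taylor, 2007) then gives
$$\mathbb P(\mathcal B)\le2(m+1)\exp(-ch^{-1/2}),$$
which is smaller than any power of $1/n$.

For $j=0,1$, the density of $P_j$ is obtained from $L_j$ by applying $F$ to the fields. The two integrands agree off $\mathcal B$. Their $L^1$ distance is therefore at most $\mathbb P(\mathcal B)+\|L_j^{\mathcal B}\|$, where $L_j^{\mathcal B}$ is $L_j$ with $1_{\mathcal B}$ inserted in the expectation.

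Write $\|L_j\|^2=\mathbb Ee^{Z}$, where $Z$ is the sum over replicates of the inner products of two independent draws of the perturbation. The Cauchy–Schwarz inequality gives
$$\|L_j^{\mathcal B}\|^2\le(\mathbb Ee^{2Z})^{1/2}\,\mathbb P(\mathcal B).$$
The quantity $\mathbb Ee^{2Z}$ is given by the formula for $\|L_j\|^2$ with $4\nu_l^2$ in place of $\nu_l^2$. By (B.4) and (B.8), it is at most $q^{1/8}$. Both corrections thus tend to zero, and $\|P_0-P_1\|_{TV}\to0$. Every bound is uniform over $2\le m\le m_n$. ∎

### B.3. Proof of part (b)

We construct a set $D_0$, a function $\eta$ supported in $D_0$, and a random $U\in[0,s]$ with $\gamma_UD_0=D_0$. Writing $\eta_U=\gamma_U\eta$, they will satisfy
$$|\eta|\le a\le\tfrac12,\quad\mathbb E\eta_U(x)=0,\quad\mathbb P(\eta_U(x)\ne0)\le\alpha,\quad|D\cap\{\eta_U\ne0\}|\le2\alpha n,\tag{B.9}$$
where $\alpha\le n^{-c}$ and $a^2\alpha=\kappa\log n/n$.

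Under $P_1$, the $X_i$ are Poisson with intensity $1_{D_0}+\eta$, and they are moved by independent copies of $\gamma_U$. Under $P_0$, they are unmoved Cox processes driven by independent copies of $\Lambda=1_{D_0}+\eta_U$. Then $P_0=P_1$ for every $m$.

*Construction for $d=1$.* Take $D_0=\mathbb R$, and fix $P\in(0,s]$ with $r/P$ an integer. Let $f\ne0$ be smooth and supported in $[0,1]$, with $|f|\le1$ and $\int f=0$. Put
$$\epsilon=\Big(\frac{\log n}n\Big)^{1/\beta},\qquad\alpha=\frac\epsilon P,\qquad\eta(x)=a\sum_{j\in\mathbb Z}f\Big(\frac{x-jP}\epsilon\Big),$$
and let $U$ be uniform on $[0,P]$. Here $a^2=\kappa P\epsilon^{\beta-1}\le1/4$ for $\kappa\le1/4$, so (B.9) holds. The Cox process is stationary, with
$$g_0(\rho)=1+\kappa\epsilon^\beta\sum_j\int f(x)f\Big(x+\frac{\rho-jP}\epsilon\Big)dx .$$
Its first $\beta$ derivatives are bounded, and $g_0(r)=1+\kappa\|f\|_2^2\log n/n$.

*Construction for $d\ge2$.* Let $k_0=\lceil2\pi/s\rceil$, $N=\lceil n^{1/(2d)}\rceil$ and $\alpha=2/N$. Cut $D$ into $k_0N$ congruent wedges according to the polar angle of $(x_1,x_2)$, and number them consecutively. Let $D_0$ consist of the points of $D$ farther than $\max J$ from every cut. Then $|D\setminus D_0|\le CNn^{1-1/d}=o(n)$.

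On $D_0$, let $\eta=a$ in the wedges numbered $0$ modulo $N$, and $\eta=-a$ in those numbered $1$ modulo $N$. Let $\eta=0$ elsewhere. Let $U$ be uniform on $\{2\pi j/(k_0N):0\le j<N\}$. Since $a\to0$, (B.9) holds. Two points of $D_0$ at a distance in $J$ lie in the same wedge. Hence A2 holds, with
$$g_0=1+a^2\alpha=1+\kappa\log n/n\qquad\text{on }J .$$

*Verification of A4.* Put $\zeta=1_D\eta_U$. By (B.9), $\|\zeta\|_2^2\le2\kappa\log n$. The Cauchy–Schwarz inequality on the support of $\zeta$ gives
$$\mathbb E\langle\phi,\zeta\rangle^2\le2\kappa(\log n)\,\alpha\,\|\phi\|_2^2 .$$
By Lemma B.1(i), the last factor of (B.1) is at most
$$\exp\Big(\frac{4\kappa\log n}{\log(1/\alpha)}\|\phi\|_2^2\Big)\le e^{C\|\phi\|_2^2}.$$

*Verification of A1.* For $x,y\in D$, put $T(x,y)=\Lambda(x)\Lambda(y)-1_{D_0}(x)1_{D_0}(y)$, and put $T=0$ otherwise. Then $|T(x,y)|\le2|\zeta(x)|+2|\zeta(y)|$. By (B.9), $\mathbb E|T(x,y)|\le4a\alpha$, and $\int|T(v,v+z)|\,dv\le8a\alpha n$ almost surely. The integral of (B.2) over $v$ is therefore at most
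$$64a^2\alpha^2n=64\kappa\,\alpha\log n\to0 .$$
So the Cox model belongs to $\mathcal M$. ∎
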